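# Real Matrix Completion Below the Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

## Abstract

An $m\times n$ matrix of rank $r$ has $r(m+n-r)$ degrees of freedom, and a completion algorithm that observes this many entries is usually considered unimprovable. We ask how few entries can suffice for an individual real matrix. For $m\le n$, we show that the least number of entries that can make a real completion locally unique is exactly $\min\{r(m+n-r),\,rn+m\}$. Exact recovery below the degrees of freedom is also possible for every $r\ge2$, and some wide matrices are determined by $rn+O(m\log^2 r)$ entries. When columns have different costs and the sparsity number is $r-1$, the greedy two-stage algorithm costs at most $2r/(r+1)$ times any set of entries that gives local uniqueness. This factor is tight.

## 1 Introduction

Matrix completion asks for a low-rank matrix given some of its entries. Convex relaxation solves the problem for incoherent matrices and random samples [3], and adaptive sampling reduces the number of observations further [4]. The usual benchmark for these methods is the number of degrees of freedom,

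$$D=r(m+n-r).$$

Ramazanli [1] studies an adaptive algorithm, **ERCS**, which observes a few full rows and then a few full columns. If the sparsity number of the column space is $r-1$, it observes exactly $D$ entries, and for this reason it is called absolutely optimal in [1]. The same paper gives each column its own cost and shows that a greedy version of ERCS is the cheapest two-stage method.

We ask whether this optimality holds matrix by matrix. How much cheaper than ERCS can an arbitrary set of entries be, if it only has to identify the real matrix at hand?

The count $D$ is necessary for every complex matrix and for almost every real one. Work on unique completability has concentrated on this generic case [5, 6, 7]. Shapiro, Xie and Zhang [8] give a first-order condition for local uniqueness at an individual matrix, which again requires $D$ entries. They remark that the condition may not be necessary.

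Other differences between the real and complex problems are known. Bernstein, Blekherman and Sinn [9] find them for the existence of completions. Xu [10], following Vinzant [11], gives 11 linear measurements that distinguish all real $4\times4$ matrices of rank one, where complex matrices need 12. These measurements are not entries.

The closest result we know concerns distances. Alfakih [12] shows that every $(r+1)$-connected graph has a universally rigid framework in general position in $\mathbb R^r$, so about half the generic number of bars can suffice. His proof uses a positive semidefinite stress matrix. In rectangular matrix completion the corresponding matrix has zero diagonal, so it is positive semidefinite only when it vanishes.

Our results are as follows, with $m\le n$ in the first three items.

- The minimum number of entries for local uniqueness is $\min\{D,\,rn+m\}$ (Theorem 2). For large square matrices this is $(r+1)n$, against $D\approx2rn$.
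- For every $r\ge2$, some matrix of sparsity number $r-1$ is recovered exactly from fewer than $D$ entries. For large $r$ and large matrices, about $\frac{11}{12}D$ entries can suffice in the square case and $rn+O(r^{3/4}m)$ in the wide case (Section 2.1).
- Without a condition on the sparsity number, $rn+O(m\log^2r)$ entries can suffice for exact recovery of a wide matrix (Section 2.2).
- With column costs, the greedy algorithm is within a factor $2r/(r+1)$ of every locally sufficient set, and this is tight (Section 2.3).

The matrices that beat $D$ form a null set, so the worst-case optimality of ERCS is unaffected. We do not find the exact minimum for global uniqueness.

### 1.1 Preliminaries

The target $M$ is a real $m\times n$ matrix of rank $r\ge1$ with column space $\mathbb U$. We write $M_{R:C}$ for the submatrix with rows $R$ and columns $C$, and omit $R$ or $C$ when it contains every index.

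The *sparsity number* $\overline\psi(\mathbb U)$ is the largest number of zero coordinates in a nonzero vector of $\mathbb U$ [2]. It is at least $r-1$. Equality holds exactly when $\mathbb U$ projects isomorphically onto every set of $r$ coordinates.

For a set $\Omega$ of positions, a *completion* is a real matrix of rank at most $r$ that agrees with $M$ on $\Omega$. We say that

- $\Omega$ *determines* $M$ if $M$ is the only completion;
- $\Omega$ *isolates* $M$ if $M$ is the only completion in some neighbourhood of $M$.

A determining set is isolating. The *saving* of $\Omega$ is $D-|\Omega|$. A completion close to $M$ has rank exactly $r$, and its row and column spaces are close to those of $M$. All constants in $O(\cdot)$ are absolute.

Over $\mathbb C$ no isolating set has positive saving. The matrices of rank at most $r$ form an irreducible variety of dimension $D$, so $|\Omega|$ equations leave dimension at least $D-|\Omega|$ at every solution. Over $\mathbb R$ the same conclusion holds for almost every $M$, by the constant rank theorem.

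## 2 Main Results

When $\overline\psi(\mathbb U)=r-1$, ERCS observes $r$ full rows, which reveal all linear relations among the columns. It then scans the columns and fully observes each one that is independent of its predecessors. These $D$ entries determine $M$.

We first compare this count with arbitrary isolating sets. The lower bound deletes lines with only $r$ observations, a reduction familiar from the generic theory [6, 15].

**Lemma 1.** *Suppose that $\Omega$ isolates $M$.*

*(a) The rows in which a given column is observed span the row space of $M$. In particular, there are at least $r$ of them.*

*(b) Suppose that $m>r$ and that column $j$ has exactly $r$ observations. Deleting it leaves a matrix of rank $r$ that is isolated by the remaining observations.*

*Both statements also hold with rows and columns exchanged.*

*Proof.* If (a) fails, some nonzero $x\in\mathbb U$ vanishes on those rows. Adding small multiples of $x$ to the column gives other completions arbitrarily close to $M$.

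For (b), take a row in which column $j$ is unobserved. By (a), the columns observed in that row have rank $r$, so the deletion preserves the rank. Let $N$ be a completion close to the smaller matrix. By (a), $\mathbb U$ projects isomorphically onto the $r$ rows observed in column $j$, and hence so does the column space of $N$. This space therefore contains a vector with the observed values of column $j$, and that vector is close to $M_{:j}$. Appending it to $N$ gives a completion close to $M$, which must be $M$. ∎

**Theorem 2.** *Let $1\le r\le m\le n$. The least size of a set that isolates some real $m\times n$ matrix of rank $r$ is*

$$\min\{\,r(m+n-r),\ rn+m\,\}.$$

*It is attained by a matrix with $\overline\psi(\mathbb U)=r-1$.*

The construction describes the column space by a sparse system of equations, as in Sturmfels and Zelevinsky [14] and in [7, 15]. We place the column space at a strict local maximum of a function whose value the observations fix. This device comes from the theory of tensegrities [13].

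*Proof.*

*Lower bound.* For all $m,n\ge r$, in either order, we show by induction on $m+n$ that the saving is at most

$$\max\{0,\ (r-1)\min(m,n)-r^2\}.$$

If $\min(m,n)=r$, then every entry is observed by Lemma 1(a), and the saving is zero. Otherwise, a row or column with exactly $r$ observations can be deleted by Lemma 1(b), and this preserves the saving. If there is no such line, then

$$|\Omega|\ge(r+1)\max(m,n)\ge r\max(m,n)+\min(m,n),$$

which gives the claim.

ERCS attains $D$, so it remains to attain $rn+m$ when $m>r$.

*The column space.* Put $L=m-r$. For $\epsilon>0$ and $h\in\mathbb R^{L\times r}$, let $H(h)$ be the $L\times m$ matrix with

$$H_{y,y}=1,\qquad H_{y,y+k}=\epsilon^{k^2}h_{y,k}\quad(1\le k\le r),$$

and zeros elsewhere. Set $h_{y,0}=1$.

Consider the maximal minor on columns $j_1<\dots<j_L$. Necessarily $0\le j_y-y\le r$. In the expansion of this minor, a permutation $\pi$ that stays inside the band carries $\epsilon$ to the power $\sum_y(j_{\pi(y)}-y)^2$. By the rearrangement inequality, the identity is the unique minimizer of this exponent. The minor therefore equals

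$$\epsilon^{\sum_y(j_y-y)^2}\Big(\prod_y h_{y,\,j_y-y}+\epsilon P(h,\epsilon)\Big)\tag{1}$$

for some polynomial $P$.

For $0\le k\le r$, let $\Delta_k(h)$ be the minor on columns $k+1,\dots,k+L$. Note that $\Delta_0=1$. By (1),

$$\Phi_\epsilon(h)=\prod_{k=1}^r\epsilon^{-Lk^2}\Delta_k(h)$$

is a polynomial in $(h,\epsilon)$, and $\Phi_0(h)=\prod_{y,k}h_{y,k}$. We restrict it to the affine space

$$\mathcal H=\Big\{h:\ \sum_{k=1}^r h_{y,k}=r\ \text{ for every }y\Big\}.$$

On $\mathcal H$, the all-ones point is a critical point of $\log\Phi_0$ with Hessian $-I$. By the implicit function theorem, for small $\epsilon>0$ the function $\Phi_\epsilon$ has a strict local maximum $h^*$ on $\mathcal H$, and $h^*$ tends to the all-ones point as $\epsilon\to0$.

Using (1), fix $\epsilon>0$ so small that every maximal minor of $H(h^*)$ is nonzero. Put $\mathbb U=\ker H(h^*)$. This space has dimension $r$, and each of its nonzero vectors has more than $L$ nonzero coordinates. Hence $\overline\psi(\mathbb U)=r-1$.

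*The columns.* A vector of $\mathbb U$ is specified by any $r$ of its coordinates. We give $M$ three kinds of columns.

1. For each $y\in[L]$, take $w\in\mathbb U$ with $w_{y+k}=\epsilon^{-k^2}$ for $1\le k\le r$. Since $h^*\in\mathcal H$, we have $w_y=-r$. Observe rows $y,\dots,y+r$.
2. For each $k\in[r]$, take $w\in\mathbb U$ with $w_k=1$ that vanishes on the $r-1$ rows outside $\{k,\dots,k+L\}$. Observe these $r-1$ rows and the rows $k$ and $k+L$.
3. Take any $n-m$ further vectors of $\mathbb U$, and observe $r$ entries of each.

Columns of the second kind form a triangular matrix with unit diagonal on the first $r$ rows, so $M$ has rank $r$. The number of observations is $(r+1)m+r(n-m)=rn+m$.

*Isolation.* Let $M'$ be a completion close to $M$, with column space $\mathbb U'$. On $\mathbb U'$, coordinate $y$ is a unique linear combination of coordinates $y+1,\dots,y+r$. Thus $\mathbb U'=\ker H(h')$ for some $h'$ close to $h^*$.

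Row $y$ of $H(h')$ annihilates the $y$-th column of the first kind. This gives $-r+\sum_{k=1}^r h'_{y,k}=0$, so $h'\in\mathcal H$.

For the $k$-th column of the second kind, Cramer's rule gives

$$w_{k+L}=(-1)^L\,\frac{\Delta_{k-1}(h')}{\Delta_k(h')},$$

and the same identity holds with $h^*$. Starting from $\Delta_0=1$, we obtain $\Delta_k(h')=\Delta_k(h^*)$ for all $k$.

Therefore $\Phi_\epsilon(h')=\Phi_\epsilon(h^*)$. The local maximum is strict, so $h'=h^*$ and $\mathbb U'=\mathbb U$. Every column has at least $r$ observations, so $M'=M$. ∎

**Optimality of ERCS.** By Theorem 2, no matrix can be isolated by fewer than $D$ entries if and only if $(r-1)\min(m,n)\le r^2$. This always holds in rank one. For $r\ge3$ it fails as soon as $\min(m,n)\ge r+2$.

### 2.1 Exact recovery with the smallest sparsity number

**Problem:** An isolating set may admit distant completions. We now want sets of fewer than $D$ entries that determine $M$, still with $\overline\psi(\mathbb U)=r-1$. Any such set gives an always-correct algorithm that beats ERCS on $M$: observe the set, output $M$ if the values match, and otherwise run ERCS.

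**Solution:** We use matrices of the form

$$M=\begin{pmatrix}I_r&B\\A&AB\end{pmatrix}.\tag{2}$$

We observe all of $I_r$, all of $A$ and $B$ except for some *hidden* entries, and some entries of $AB$, which we call *products*. Every completion again has the form (2), with only the hidden entries of $A$ and $B$ changed. Moreover,

$$\text{saving}=\#\text{hidden entries}-\#\text{observed products}.$$

The sparsity number is $r-1$ exactly when any $r$ rows of $\binom{I_r}{A}$ are independent.

We start with a small example. It computes a square from two inversions, as is done in [16].

**Proposition 3.** *For every $r\ge2$, some matrix of rank $r$ with $\overline\psi(\mathbb U)=r-1$ is determined by $D-1$ entries.*

*Proof.* First let $r=2$, and underline the hidden entries. For $k=1,2$, give $A$ the rows

$$a_k=(\underline k,1),\quad b_k=(\underline k,-1),\quad c_k=(\underline{k+2},\underline1),\quad d_k=(\underline5,(-1)^k).$$

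No two rows of $\binom{I_2}{A}$ are parallel. For each $k$, give $B$ four columns:

| column | $(1,\underline0)$ | $(\underline1,1)$ | $(\underline1,-1)$ | $(\underline1,0)$ |
|---|---|---|---|---|
| products observed with | $a_k,b_k$ | $a_k,c_k$ | $b_k,c_k$ | $c_k,d_k$ |

Add a ninth column $(1,\underline0)$ and observe its products with $d_1$ and $d_2$. There are 19 hidden entries and 18 products.

Fix a completion and a value of $k$. Let $x,x',z,z'$ be the first coordinates of $a_k,b_k,c_k,d_k$. Let $y,y'$ be the hidden entries of the second and third columns. The observations give

$$x+x'=2k,\qquad xy=x'y'=k,\qquad z(y+y')=2(k+2),\qquad z'=\frac{5z}{k+2}.$$

Hence

$$z'=\frac{5xx'}{k^2}=5-\frac{5(x-k)^2}{k^2}.$$

The ninth column says that the two values of $z'$ sum to 10. So $x=k$ for both values of $k$, and all other hidden entries then take their true values.

To raise the rank by one, replace $M$ by $\begin{pmatrix}1&0\\u&M\end{pmatrix}$ and observe the new row and column. Completions of the two matrices correspond, and both $D$ and $|\Omega|$ grow by $m+n+1$. For generic $u$, any $r+1$ rows of the new matrix are independent. ∎

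For a larger saving, one observation must control many unknowns. We use the fact that $\sum_c x_c=0$ implies $\sum_{c<c'}x_cx_{c'}=-\frac12\sum_cx_c^2$, and we pack $t$ of the terms $x_cx_{c'}$ into a single product.

**Theorem 4.** *Let $g,p,t$ be integers with $2\le g\le p$, $t\ge1$ and $(p+g-1)t\le r$. Put*

$$N=\binom pg t^g,\qquad m_0=\binom p{g-1}t^g,\qquad n_0=\Big(1+\binom g2\Big)N,\qquad \sigma=(g-1)\Big(t-\frac g2\Big)N.$$

*Let $q\ge0$ be an integer with $m\ge r+qm_0$ and $n\ge r+qn_0$. Then some $m\times n$ matrix of rank $r$ with $\overline\psi(\mathbb U)=r-1$ is determined by $D-q\sigma$ entries.*

*Proof.* We build one unit with $m_0$ rows of $A$, $n_0$ columns of $B$ and saving $\sigma$. It will work for every $A$ close to a fixed matrix $A^0$.

*Rows.* Among the $r$ coordinates, label $pt$ by pairs $(c,a)\in[p]\times[t]$. Those with first index $c$ form *block* $c$. Reserve a further set $K$ of $(g-1)t$ coordinates, and identify $\mathbb R^K$ with $\mathbb R^{g-1}\otimes\mathbb R^t$.

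A *word of length $k$* is a function $f$ from a $k$-subset of $[p]$ to $[t]$. Put $e_f=\sum_{c\in\operatorname{dom}f}e_{(c,f(c))}$, and write $f\setminus c$ for the restriction of $f$ that omits $c$.

For the $(g-1)$-subsets $T\subseteq[p]$, choose vectors $\kappa_T\in\mathbb R^{g-1}$ such that any $g-1$ of them are independent. For each $g$-subset $G$ there are then nonzero numbers $\lambda_{G,c}$ with

$$\sum_{c\in G}\lambda_{G,c}\,\kappa_{G\setminus c}=0.$$

For a word $F$ with domain $G$, write $\lambda_{F,c}=\lambda_{G,c}$.

The rows of $A$ are indexed by pairs $(f,\tau)$, where $f$ is a word of length $g-1$ and $\tau\in[t]$. Row $(f,\tau)$ of $A^0$ equals $e_f$ on the blocks, $\kappa_{\operatorname{dom}f}\otimes e_\tau$ on $K$, and zero elsewhere. In this row of $A$ we hide every block $c\notin\operatorname{dom}f$.

The hidden positions correspond to triples $(F,c,\tau)$, where $F$ has length $g$ and $c\in\operatorname{dom}F$. Such a triple stands for row $(F\setminus c,\tau)$ and coordinate $(c,F(c))$. If a completion replaces $A$ by $A+X$, we write $x_{F,c,\tau}$ for that entry of $X$.

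*Linear columns.* For each word $F$ of length $g$, give $B$ the column $e_F$, hidden on $K$. Observe its products with the set $S_F$ of the $gt$ rows $(F\setminus c,\tau)$.

If a completion changes this column by $w\in\mathbb R^K$, then

$$(x_{F,c,\tau})_{c,\tau}+A_{S_F:K}\,w=0.\tag{3}$$

Let $\mathcal L(A)$ be the space of all $X$, supported on the hidden positions, for which (3) is solvable for every $F$. Each matrix $A^0_{S_F:K}$ has full column rank, so $\mathcal L(A)$ varies continuously near $A^0$. At $A^0$ this space is defined by

$$\sum_{c\in\operatorname{dom}F}\lambda_{F,c}\,x_{F,c,\tau}=0\qquad\text{for all }F,\tau.\tag{4}$$

*Quadratic columns.* For every row $i=(f,\tau)$ and every pair $c<c'$ with $c\notin\operatorname{dom}f$ and $c'\in\operatorname{dom}f$, we add one column. For $a\in[t]$, let $F_a$ extend $f$ by $c\mapsto a$, and put $i_a=(F_a\setminus c',\tau)$.

The column is $e_{(c',f(c'))}+\theta$, where $\theta$ is supported on block $c$ and is chosen below, separately for each column. Hide block $c$ of this column. Observe its products with the $t+1$ rows $i,i_1,\dots,i_t$.

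Let $C$ be the submatrix of $A$ on rows $i_1,\dots,i_t$ and block $c$. It is fully observed and equals $I_t$ at $A^0$. Let $\beta$ be block $c$ of row $i$ of $A$, and put

$$\xi=(x_{F_a,c,\tau})_{a\in[t]},\qquad \eta=(x_{F_a,c',\tau})_{a\in[t]}.$$

If a completion changes the column by $w\in\mathbb R^t$, the observed products give

$$\eta+Cw=0,\qquad \theta^\top\xi+(\beta+\xi)^\top w=0.\tag{5}$$

Eliminating $w$ yields

$$\xi^\top C^{-1}\eta=\theta^\top\xi-\beta^\top C^{-1}\eta.$$

Multiply this equation by $\lambda_{G,c}\lambda_{G,c'}$, where $G=\operatorname{dom}f\cup\{c\}$, and sum over all quadratic columns. Every completion then satisfies

$$X\in\mathcal L(A),\qquad Q_A(X)=\ell_{A,\theta}(X).$$

Here $Q_A$ is a quadratic form that does not depend on the vectors $\theta$, and $\ell_{A,\theta}$ is a linear form.

*Correctness.* By (4), on $\mathcal L(A^0)$ we have

$$Q_{A^0}(X)=\sum_{F,\tau}\ \sum_{c<c'}\lambda_{F,c}\lambda_{F,c'}\,x_{F,c,\tau}\,x_{F,c',\tau}=-\frac12\sum_{F,c,\tau}\lambda_{F,c}^2\,x_{F,c,\tau}^2.$$

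So $Q_A$ is negative definite on $\mathcal L(A)$ for all $A$ near $A^0$.

The coordinates that occur in some $\xi$ are the $x_{F,c,\tau}$ with $c\ne\max\operatorname{dom}F$. By (4), they span the dual of $\mathcal L(A^0)$. They therefore span the dual of $\mathcal L(A)$ for nearby $A$. Hence the vectors $\theta$ can be chosen so that $\ell_{A,\theta}$ vanishes on $\mathcal L(A)$.

With this choice, every real completion has $Q_A(X)=0$, and so $X=0$. Equations (3) and (5) then show that $B$ is unchanged as well.

*Observation count.* The matrix $A$ has $gtN$ hidden entries. Each of the $N$ linear columns has $t$ more products than hidden entries. Each of the $\binom g2N$ quadratic columns has one more. The saving is therefore

$$gtN-tN-\binom g2N=\sigma.$$

Finally, take $q$ units on disjoint rows of $A$ and disjoint columns of $B$. Pad $A$ with fully observed rows and $B$ with fully observed columns to reach size $m\times n$. The admissible matrices $A$ contain a nonempty open set, so we can choose one for which any $r$ rows of $\binom{I_r}{A}$ are independent. ∎

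**Corollary 5.** *Some matrix of rank $r$ with $\overline\psi(\mathbb U)=r-1$ is determined by at most*

*(a) $\frac{11r+5}{6}\,n+O(r^3)$ entries, if $m=n\ge r\ge3$;*

*(b) $rn+O(r^{3/4}m)$ entries, if $r\ge16$, $m$ is sufficiently large in terms of $r$, and $n\ge r^{3/4}m$.*

*Proof.* In both cases take $q=\lfloor(m-r)/m_0\rfloor$.

For (a), take $g=p=2$ and $t=\lfloor r/3\rfloor$. Then $m_0=n_0=2t^2$ and $\sigma/m_0=(t-1)/2\ge(r-5)/6$.

For (b), take $g=\lfloor r^{1/4}\rfloor$, $p=g^2$ and $t=\lfloor r/(p+g-1)\rfloor$. Since $N/m_0=(p-g+1)/g$, we have $n_0\le g^3m_0$, so there are enough columns. Also

$$\frac{\sigma}{m_0}=(p-g+1)\Big(1-\frac1g\Big)\Big(t-\frac g2\Big)=r-O(r^{3/4}).$$

Thus $D-q\sigma\le rn+O(r^{3/4}m)+rm_0$, and the last term is absorbed for large $m$. ∎

**Tightness:** Every column needs $r$ observations, so no saving exceeds $r(m-r)$. This is the number of entries in the second stage of ERCS. Part (b) saves all but an $O(r^{-1/4})$ fraction of that number.

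### 2.2 Exact recovery with arbitrary sparsity number

**Problem:** We drop the condition on $\overline\psi(\mathbb U)$ and ask how close a determining set can come to the bound $rn+m$ of Theorem 2.

**Solution:** We force the entries of $A$ in stages, using those already forced to make the next stage cheaper.

**Theorem 6.** *There is an absolute constant $c_0$ with the following property. Let $r\ge2$, let $m$ be sufficiently large in terms of $r$, and let $n\ge c_0m\log^2r$. Then some real $m\times n$ matrix of rank $r$ is determined by at most $rn+c_0m\log^2r$ entries.*

*Proof.* We use the form (2), and again write $A+X$ for the block of a completion.

*Tests.* A *test* consists of a set $S$ of $s$ rows of $A$, a vector $v\in\mathbb R^r$, and an $(s-1)$-dimensional subspace $Z\subseteq\mathbb R^r$ on which $A_{S:}$ is injective.

To perform a test, append to $A$ a basis of $Z^\perp$ as fully observed rows, which we call *anchors*. Append $v$ to $B$ as a fully hidden column. Observe its products with the anchors and with $S$, which makes $r+1$ observations.

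In any completion this column is $v+w$, where

$$w\in Z,\qquad X_{S:}(v+w)+A_{S:}w=0.\tag{6}$$

If $X=0$, then $w=0$. It is therefore enough to force $X=0$.

*Claim.* Let $s$ be a power of two and let $S=\{i_1,\dots,i_s\}$. Let $G=\{c_1,\dots,c_s\}$ and $K$ be disjoint sets of $s$ coordinates, with $A_{S:K}$ invertible. Suppose that $X_{S:G\cup K}$ is known to vanish except possibly at the entries $x_k=X_{i_kc_k}$. Then $1+\log_2s$ tests force $x=0$.

To prove the claim, identify both $S$ and $G$ with $[s]$. For $y,z\in\mathbb R^s$, let $[y,z]$ be the unique vector supported on $G\cup K$ that equals $y$ on $G$ and satisfies $A_{S:}[y,z]=z$. For $v=[y_0,0]$ and $w=[y,z]$, equation (6) reads

$$x\circ(y_0+y)+z=0,\tag{7}$$

where $\circ$ is the entrywise product. For $\gamma\subseteq[s]$, write $x(\gamma)=\sum_{k\in\gamma}x_k$, and likewise for $z$.

The first test takes $y_0=\mathbf 1$ and $Z=\{[0,z]:z([s])=0\}$. It forces $x([s])=0$.

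Now suppose that $[s]$ is partitioned into sets $\gamma$ of even size, each known to satisfy $x(\gamma)=0$. Split each into halves $\gamma^+$ and $\gamma^-$. Let $y_0$ be the indicator of $\bigcup_\gamma\gamma^+$, and let

$$Z=\Big\{[y,z]:\ \sum_\gamma z(\gamma^-)=0,\ \text{ and } y_k=z(\gamma)\text{ whenever }k\in\gamma\Big\}.$$

Here $y$ is a linear function of $z$, so $Z$ has dimension $s-1$ and $A_{S:}$ is injective on it.

Summing (7) over one set $\gamma$ gives $z(\gamma)=-x(\gamma^+)=x(\gamma^-)$. Summing it over all the sets $\gamma^-$ then gives

$$0=\sum_\gamma z(\gamma)\,x(\gamma^-)=\sum_\gamma x(\gamma^-)^2.$$

So a single test forces the sum over every half to vanish. After $\log_2s$ such tests the parts are singletons, which proves the claim.

*Stages.* Take a unit of $2^r r!$ rows in which every square submatrix is invertible. Label the rows by permutations $\pi$ of $[r]$, using each permutation $2^r$ times. Stage $j$ will force $X_{i,\pi(j)}=0$ for every row $i$, where $\pi$ is the label of $i$.

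In stage 1 we observe these entries directly. All other entries of the unit are hidden.

For $j\ge2$, let $s$ be the power of two with $j/4<s\le j/2$. Fix a $j$-set $J$ of coordinates. The rows with $\pi([j])=J$ split into $j$ classes according to $\pi(j)$. The classes have equal size, and this size is divisible by $s$. List these rows by cycling through the classes, and cut the list into runs of length $s$.

Within a run $S$ the values $\pi(j)$ are distinct. Let $G$ be the set of these values, and choose any $s$-set $K\subseteq J\setminus G$. By the earlier stages, each row of $X_{S:}$ vanishes on $J\setminus\{\pi(j)\}$, so the claim applies.

Over all stages, the number of tests per row is at most

$$\sum_{j=2}^r\frac{4\log_2j}{j}=O(\log^2r).$$

*Observation count.* Use as many identical units as fit into the available rows. They can share their anchors, so the number of anchors and leftover rows is bounded in terms of $r$. Fully observe the leftover rows of $A$, and pad $B$ with fully observed columns. The hypothesis on $n$ leaves room for all the tests. Then

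$$|\Omega|=rn+\#\text{tests}+\#\text{observed entries of }A=rn+O(m\log^2r)$$

once $m$ is large in terms of $r$. ∎

**Tightness:** In this range, the least possible number of observations beyond $rn$ lies between $m$ and $O(m\log^2r)$. Over $\mathbb C$ it is $r(m-r)$.

### 2.3 Uniform cost within each column

**Problem:** Every entry of column $j$ costs $\chi_j>0$, and $\overline\psi(\mathbb U)=r-1$. The greedy algorithm of [1] runs ERCS on the columns in order of increasing cost. We compare it with all isolating sets, whether or not they come from two stages.

**Theorem 7.** *The greedy algorithm costs at most $\frac{2r}{r+1}$ times as much as any set that isolates $M$. In particular, the bound holds against every set that determines $M$.*

*Proof.* Let $\Omega$ isolate $M$. For $J\subseteq[n]$, let $\Omega_J$ be the part of $\Omega$ in the columns $J$, and put $k=r-\operatorname{rank}M_{:[n]\setminus J}$. We claim that

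$$r|J|+k(m-r)\le\frac{2r}{r+1}\,|\Omega_J|.\tag{8}$$

We may assume that all columns outside $J$ are fully observed. We use induction on $m+n$. If $k=0$ or $m=r$, then (8) follows from Lemma 1(a).

Otherwise, Lemma 1(a) shows that every column has at least $r$ observations and that every row has at least $k$ observations in $J$. There are three cases.

1. *Some column of $J$ has exactly $r$ observations.* Delete it by Lemma 1(b). The left side of (8) and $|\Omega_J|$ both fall by $r$. Since $2r/(r+1)\ge1$, induction gives (8).

2. *Some row $i$ has exactly $k$ observations in $J$.* Delete it. At least $r$ rows remain, so the linear relations among the columns and the sparsity number are unchanged.

   We check that the smaller matrix is isolated. By Lemma 1(a), these $k$ columns and a basis of the columns outside $J$ together form a column basis $C$ of $M$. Let $N$ be a completion close to the smaller matrix. Its row space contains a unique vector that agrees with $M_{i:}$ on $C$, and this vector is close to $M_{i:}$. The columns outside $J$ satisfy the same relations in $N$ as in $M$, so the vector also agrees with $M_{i:}$ outside $J$. Appending it to $N$ gives a completion close to $M$, which must be $M$.

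   The left side of (8) and $|\Omega_J|$ both fall by $k$, so induction again applies.

3. *Neither case occurs.* Then $|\Omega_J|\ge(r+1)|J|$ and $|\Omega_J|\ge(k+1)m$. Since $k\le r$,
$$r|J|+km\le\Big(\frac r{r+1}+\frac k{k+1}\Big)|\Omega_J|\le\frac{2r}{r+1}\,|\Omega_J|.$$

Now take $J=\{j:\chi_j>\rho\}$ for $\rho\ge0$. The greedy algorithm scans the other columns first, so it selects exactly $k$ basis columns from $J$. The left side of (8) is therefore its number of observations of cost greater than $\rho$. Integrating (8) over $\rho$ proves the theorem. ∎

**Tightness:** Take equal costs and let $m=n\to\infty$. The isolating sets of Theorem 2 give the ratio

$$\frac{r(2n-r)}{(r+1)n}\longrightarrow\frac{2r}{r+1}.$$

So the factor is best possible for every $r$.

Against determining sets, Proposition 3 shows that the best factor exceeds 1 for every $r\ge2$. Corollary 5(a) shows that it is at least $12r/(11r+5)$. Its exact value remains open.

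### 2.4 Fully heterogeneous cost

**Problem:** Each entry has its own positive cost $\chi_{ij}$. We ask whether the advantage of going below $D$ observations is still bounded.

**Solution:** It is unbounded for every $r\ge2$. Take $M$ and $\Omega$ from Proposition 3, and let $T\ge1$ be arbitrary. Give each position of $\Omega$ cost 1 and every other position cost $T|\Omega|$. Any set of at least $D$ entries contains a position outside $\Omega$, so it costs at least $T$ times as much as the determining set $\Omega$.

This loss applies to the two-stage algorithms of [1]. It also applies to every set that isolates $M$ among complex matrices, and to every set that satisfies the first-order condition of [8].
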